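# The Number of Transversal Lyapunov Functions at an Isolated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov functions are called transversal if their differentials are linearly independent on a punctured neighborhood of the equilibrium. This property allows their level sets to be combined freely when a state space is partitioned. For all $n\ge k\ge2$, we determine which integers occur as the index of an isolated equilibrium in $\mathbb R^n$ having $k$ transversal Lyapunov functions.

The main step shows that an odd index forces $n$ to be even and $k\le\rho(n/2)+1$, where $\rho$ is the Radon–Hurwitz number. The functions are only assumed to be $C^1$. This extends a theorem of Adams, Lax and Phillips from quadratic maps to all isolated singularities with odd gradient degree.

At a hyperbolic equilibrium, the largest number of transversal Lyapunov functions is $\rho(n/2)+1$ if the stable and unstable dimensions agree, and one otherwise.

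## I. Introduction

A continuous system can be verified by replacing it with a timed automaton whose locations are cells of the state space [2]. In the method of Sloth and Wisniewski [1], the cells are bounded by level sets of Lyapunov functions. Each function contributes one clock, and the level sets must intersect transversally. To obtain arbitrarily small cells in $\mathbb R^n$, the method uses $n$ functions.

Proposition 10 in [1] asserts that a Morse–Smale system has $n$ transversal Lyapunov functions. There, however, the functions are compared two at a time and only at a common level, whereas a cell involves all the functions at unrelated levels. The later work [3] gives an obstruction to completeness of the abstraction at a saddle, but does not ask how many functions can be transversal to one another. We require transversality for every choice of levels and study the following problem.

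**Problem 1.** How many Lyapunov functions can have linearly independent differentials on a punctured neighborhood of an equilibrium, and how is this number restricted by the index of the equilibrium?

For quadratic functions the question is algebraic. Adams, Lax and Phillips [4] proved that a space of real symmetric $2m\times2m$ matrices, all of whose nonzero members are invertible, has maximal dimension $\rho(m)+1$. For general functions and odd index, the method of Adams [5] applied to the gradients gives the bound $\rho(n)$. This is not sharp: for $n=24$ it gives 8, and the correct value is 5.

Problem 1 is also related to Milnor's question of which dimensions admit nontrivial isolated singularities $(\mathbb R^n,0)\to(\mathbb R^k,0)$ [6]. That question was settled by Looijenga [7], Church and Lamotke [8], and Araújo dos Santos, Hohlenwerger, Saeki and Souza [9]. For analytic maps, the index $d$ corresponds to the Euler characteristic $1-d$ of the Milnor fiber [10]. Hence Problem 1 asks for finer information than nontriviality. The closest earlier results are in [9], which gives examples with $d\ne0$ and $n=2k$, and a parity restriction for $(n,k)=(6,3)$.

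We determine all possible triples $(n,k,d)$ with $2\le k\le n$. Index zero always occurs, and it is the only possibility for odd $n$. For $n=2m$, the nonzero indices that occur are as follows (Proposition 10).

| Number of functions | Nonzero indices $d$ |
|---|---|
| $k<m$ | all even $d$; odd $d$ exactly when $k\le\rho(m)+1$ |
| $k=m$ | even $d$ with $(-1)^md>0$; odd $d>0$ exactly when $m\in\{2,4,8\}$ |
| $k=m+1$ | all $d<0$ if $m=1$; $d=1$ if $m\in\{2,4,8\}$; otherwise none |
| $k>m+1$ | none |

The restrictions hold for $C^1$ functions, with no assumption of nondegeneracy, homogeneity or symmetry. The examples are $C^\infty$. The main new ingredient is the restriction for odd $d$, obtained by coupling four copies of the state space. For a hyperbolic equilibrium, we also find the exact number for each individual system (Proposition 11).

## II. Preliminaries

This section fixes the terminology and restates Problem 1 in terms of maps.

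We consider a system $\dot x=f(x)$, where $f$ is locally Lipschitz on a neighborhood of $0\in\mathbb R^n$ and vanishes only at $0$. The *index* of the equilibrium is $\deg f$, the degree of $f/|f|$ on a small sphere around $0$.

**Definition 1 (Lyapunov Function).** A $C^1$ function $\psi$ defined near $0$ is a Lyapunov function if $\psi(0)=0$ and $d\psi(x)f(x)<0$ for $x\ne0$.

Neither definiteness nor nondegeneracy is required.

**Definition 2 (Transversality).** Lyapunov functions $\psi_1,\dots,\psi_k$ are transversal if $d\psi_1(x),\dots,d\psi_k(x)$ are linearly independent for all $x\neq0$ near $0$.

**Definition 3 (Radon–Hurwitz Number).** If $m$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, then $\rho(m)=8a+2^b$.

Let $\varphi(l)$ count the integers in $[1,l]$ that are congruent to $0,1,2$ or $4$ modulo 8. The definitions give
$$2^{\varphi(l)}\mid m\iff l<\rho(m).\tag{1}$$

**Definition 4 (Admissible Map).** Let $2\le k\le n$, and let $U\subset\mathbb R^n$ be an open ball around $0$. A continuous map $F:U\to\mathbb R^k$ with $F(0)=0$ is admissible if it is a smooth submersion on $U\setminus\{0\}$.

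For $\lambda\in S^{k-1}$ put $\psi_\lambda=\langle\lambda,F\rangle$. Since $S^{k-1}$ is connected, $d=\deg\nabla\psi_\lambda$ is independent of $\lambda$. We call $d$ the *degree* of $F$. Comparing $\lambda$ with $-\lambda$ gives $d=(-1)^nd$, so $d=0$ for odd $n$.

**Proposition 1.** Let $k\ge2$.

1. If an equilibrium of index $d$ has $k$ transversal Lyapunov functions, then there is an admissible map into $\mathbb R^k$ of degree $d$ whose components strictly decrease along nonconstant trajectories.
2. If $F$ is a $C^\infty$ admissible map of degree $d$ with $DF(0)=0$, then its components are transversal Lyapunov functions for a $C^\infty$ system whose equilibrium has index $d$.

*Proof.* 1) Independence of the differentials and the inequalities $d\psi_i\,f<0$ are open conditions in the strong $C^1$ topology on $U\setminus\{0\}$. Smooth maps are dense in this topology [12, Ch. 2]. An approximation of $(\psi_1,\dots,\psi_k)$ with error at most $|x|$ extends continuously to $0$, and gives $F$. The segment from $f(x)$ to minus the gradient of a component of $F$ avoids zero. Hence the degree of $F$ is $d$.

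2) Put $f=-DF^{\mathsf T}\operatorname{adj}(DF\,DF^{\mathsf T})\mathbf 1$, where $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Then $f(0)=0$ and $DF\,f=-\det(DF\,DF^{\mathsf T})\mathbf 1$. All entries of this vector are negative for $x\ne0$. The index is $d$ as in 1). ∎

## III. Generation of Sphere Maps from Transversal Functions

Let $F$ be admissible of degree $d$. Let $e$ be the last basis vector of $\mathbb R^k$, and put $\psi=\psi_e$ and $l=k-2$. We denote the unit sphere of $e^\perp$ by $S^l$. First, rotations of $\mathbb R^k$ are lifted to the state space.

**Proposition 2.** There are a ball $B$ around $0$ and injective maps $g^t_\lambda:B\to U$, jointly continuous in $(t,\lambda,x)\in[0,\pi]\times S^l\times B$, such that $g^0_\lambda(x)=x$, $g^t_\lambda(0)=0$, and
$$\psi(g^t_\lambda(x))=\psi(x)\cos t+\psi_\lambda(x)\sin t.\tag{2}$$

*Proof.* Let $A_\lambda y=\langle\lambda,y\rangle e-\langle e,y\rangle\lambda$. On $U\setminus\{0\}$, let $g^t_\lambda$ be the flow of
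$$\xi_\lambda=DF^{\mathsf T}(DF\,DF^{\mathsf T})^{-1}A_\lambda F.$$
Along this flow, $y=F(x)$ satisfies $\dot y=A_\lambda y$. Hence $|F|$ is constant and (2) holds.

For each small $r>0$ there is $C_r$, independent of $\lambda$, with $|\xi_\lambda|\le C_r|F|$ on the shell $r/2\le|x|\le r$. If $|x|<r/2$ and $\pi C_r|F(x)|<r/2$, the trajectory of $x$ cannot cross this shell within time $\pi$. If $F(x)=0$, the trajectory is constant. Otherwise it stays away from $0$, because $|F|$ is a nonzero constant along it.

The flow is therefore defined up to time $\pi$ for all small $x\ne0$. Since $r$ is arbitrary, setting $g^t_\lambda(0)=0$ gives a continuous extension. ∎

Write $g_\lambda=g_\lambda^{\pi/2}$, so that $\psi\circ g_\lambda=\psi_\lambda$. Near any $x\ne0$, every sufficiently short step along $-\nabla\psi_\lambda$ decreases $\psi_\lambda$, uniformly in $\lambda$. A partition of unity therefore gives a continuous $\tau>0$ on $B\setminus\{0\}$ such that $v_\lambda=\tau\nabla\psi_\lambda$ satisfies
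$$|v_\lambda(x)|\le|x|/2,\qquad \psi_\lambda(x-v_\lambda(x))<\psi_\lambda(x).$$
Put $v_\lambda(0)=0$ and, for small $x$, put $h_\lambda(x)=g_\lambda(x-v_\lambda(x))$. Then
$$\psi(h_\lambda(x))+\psi(h_{-\lambda}(x))<0\quad\text{for }x\ne0.\tag{3}$$

For $\lambda,\lambda',\mu,\mu'\in S^l$ and small $x,y,z,w\in\mathbb R^n$, define $H=(H_1,H_2,H_3,H_4)$ by
$$\begin{aligned}
H_1&=h_{\lambda}(x)-g_{\mu}(z), & H_2&=h_{-\lambda}(x)-g_{\mu'}(w),\\
H_3&=h_{\lambda'}(y)-g_{-\mu}(z), & H_4&=h_{-\lambda'}(y)-g_{-\mu'}(w).
\end{aligned}$$

**Proposition 3.** Let $l\ge1$. For all values of the parameters, $H$ vanishes only at the origin of $\mathbb R^{4n}$, and it has degree $\pm d$.

*Proof.* Suppose $H=0$. Apply $\psi$ to the two equal terms in each $H_i$ and add the four equations. This gives
$$\psi(h_\lambda x)+\psi(h_{-\lambda}x)+\psi(h_{\lambda'}y)+\psi(h_{-\lambda'}y)=\psi_\mu(z)+\psi_{-\mu}(z)+\psi_{\mu'}(w)+\psi_{-\mu'}(w)=0.$$
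By (3), $x=y=0$. Injectivity of the maps $g$ then gives $z=w=0$.

The parameter space is connected, so the degree may be computed at $\mu=\lambda$ and $\lambda'=\mu'=-\lambda$. There, each $H_i$ is a difference of two values of a single map $g_{\pm\lambda}$. Replace this map by $g^t_{\pm\lambda}$ and decrease $t$ to $0$. By injectivity, the zero set does not change. With $v=v_\lambda=-v_{-\lambda}$, we arrive at
$$\big(x-v(x)-z,\ \ x+v(x)-w,\ \ y+v(y)-z,\ \ y-v(y)-w\big).$$
After an invertible linear change in the target, this is the case $t=1$ of
$$\big(x-tv(x)-z,\ \ x+tv(x)-w,\ \ x-y,\ \ (2-t)v(x)+tv(y)\big).$$
For $0\le t\le1$, this map vanishes only at the origin. At $t=0$ it is, up to a linear change of variables, the product of an identity map and $2v$. Its degree is $\pm d$. ∎

The map $H$ has two symmetries. Restrict the parameters to $\mu'=\mu\in S^1$, where $S^1$ is a great circle of $S^l$. Let $G=\langle a,b\rangle\cong(\mathbb Z/2)^2$ act by
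$$\begin{aligned}
a(\lambda,\lambda',\mu;\,x,y,z,w)&=(-\lambda,-\lambda',\mu;\,x,y,w,z),\\
b(\lambda,\lambda',\mu;\,x,y,z,w)&=(\lambda',\lambda,-\mu;\,y,x,z,w).
\end{aligned}$$
Then $H\circ a=(H_2,H_1,H_4,H_3)$ and $H\circ b=(H_3,H_4,H_1,H_2)$. The action on the parameters is free, and we put
$$M=(S^l\times S^l\times S^1)/G.$$

Let $\alpha$ and $\beta$ be the real characters of $G$ with $\alpha(a)=\beta(b)=-1$ and $\alpha(b)=\beta(a)=1$. The same letters denote the associated line bundles. The source of $H$ is the representation $n(1+\beta)+n(1+\alpha)$, and its target is $n(1+\alpha+\beta+\alpha\beta)$. Thus $H/|H|$ gives a fiber-preserving map of sphere bundles over $M$,
$$S(E\oplus\mathbb R^n)\to S(E\oplus nL),\qquad E=n(1+\alpha+\beta),\quad L=\alpha\beta,\tag{4}$$
of degree $\pm d$ on each fiber.

## IV. Conditions for Transversality

Two necessary conditions are derived in this section. The first concerns the parity of the degree, and the second its sign.

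### A. Odd Degree

All $KO$-groups are localized at 2. On a connected finite complex, every element of odd rank is then a unit. We write $\Psi^3$ for the third Adams operation and use the following results.

- **(K1)** [5, Thm. 7.4]. The group $\widetilde{KO}(\mathbb RP^N)$ is cyclic of order $2^{\varphi(N)}$. It is generated by $L-1$, where $L$ is the Hopf line bundle, and $\Psi^3$ acts as the identity. For even $l<N$, the map $KO(\mathbb RP^N,\mathbb RP^l)\to KO(\mathbb RP^N)$ is injective with image $2^{\varphi(l)}\widetilde{KO}(\mathbb RP^N)$.
- **(K2)** [13]. If $N\equiv1\pmod 4$, then $KO^1(\mathbb RP^N)$ is free of rank one.
- **(K3)** [14], [15, §5]. A spin bundle $V$ of rank divisible by 8 has a $KO$ Thom class $U_V$, and $\Psi^3U_V=\theta(V)U_V$, where $\theta$ is Bott's cannibalistic class. If $V=\bigoplus_i2L_i$ for real line bundles $L_i$, then $\theta(V)=\prod_i(1+2L_i)$.

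The next statement is the standard way of applying (K3).

**Proposition 4.** Let $X$ be a connected finite complex, $L$ a real line bundle on $X$, and $n$ a multiple of 4. Let $E$ be a sum of line bundles, each with multiplicity divisible by 4. Suppose there is a fiber-preserving map $S(E\oplus\mathbb R^n)\to S(E\oplus nL)$ of odd degree. Then there is $u\in KO(X)$, the sum of an odd integer and a torsion element, such that
$$c\,(L-1)\,u=3^{n/2}(\Psi^3u-u),\qquad c=\tfrac12(3^{n/2}-1).\tag{5}$$
The integers $c$ and $n$ are divisible by the same powers of 2.

*Proof.* Adding $\mathbb R^4$ to $E$ if necessary, both bundles are spin of rank divisible by 8. The map of Thom spaces pulls the second Thom class back to $u$ times the first, where $u$ has odd rank. Apply $\Psi^3$ and cancel the unit contributed by $E$. This gives
$$(1+2L)^{n/2}u=3^{n/2}\Psi^3u.$$
Since $L^2=1$ and $n/2$ is even, $(1+2L)^{n/2}=3^{n/2}+c(L-1)$. This proves (5).

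The element $L-1$ is torsion, so $\Psi^3u=u$ rationally. Under the Chern character, $\Psi^3$ acts by $9^i$ on $H^{4i}(X;\mathbb Q)$. Hence $u$ differs from its rank by torsion. Finally, for even $j$, the 2-adic valuation of $3^j-1$ exceeds that of $j$ by two. ∎

To apply this to (4), regard $S^l\times S^l$ as a subset of $S^{2l+1}=\{|\lambda|^2+|\lambda'|^2=2\}$. Then
$$M\subset Q=(S^{2l+1}\times S^1)/G.$$
The space $Q$ is the mapping torus of the involution $\sigma[\lambda:\lambda']=[\lambda':\lambda]$ of $P=\mathbb RP^{2l+1}$. The subspace $M$ is the mapping torus of $\sigma$ on $W=\{|\lambda|=|\lambda'|\}\subset P$. The bundle $L=\alpha\beta$ is defined on $Q$ and restricts to the Hopf bundle on the fiber $P$.

**Proposition 5.** Let $l\ge2$ be even.

1. If $\zeta\in KO(Q)$ vanishes on $M$, then $\zeta|_P\in2^{\varphi(l)+1}\widetilde{KO}(P)$.
2. Every torsion element of $KO(M)$ extends to $Q$.

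*Proof.* The sets $P_\pm=\{\pm(|\lambda|-|\lambda'|)\ge0\}$ cover $P$, intersect in $W$, and are exchanged by $\sigma$. Each deformation retracts onto a linear $\mathbb RP^l$. By the Mayer–Vietoris sequence,
$$KO^i(P,W)=KO^i(P,P_+)\oplus KO^i(P,P_-).$$

Put $I=2^{\varphi(l)}\widetilde{KO}(P)$. By (K1), $KO^0(P,W)=I\oplus I$, and the map to $KO^0(P)$ is addition. Since $\sigma$ preserves the Hopf bundle, $\sigma^*$ is the identity on $KO^0(P)$. Hence $\sigma^*(z_1,z_2)=(z_2,z_1)$ on $I\oplus I$.

The restrictions $KO^0(P)\to KO^0(P_\pm)$ are onto, so $KO^1(P,P_\pm)$ injects into $KO^1(P)$. By (K2), $KO^1(P,W)$ is torsion-free.

1) Lift $\zeta$ to $KO^0(Q,M)$. The restriction of the lift to $KO^0(P,W)$ is $\sigma^*$-invariant, so it has the form $(z,z)$. Therefore $\zeta|_P=2z\in2I$.

2) The Wang sequences of the mapping tori form a commutative diagram with exact rows:
$$\begin{array}{ccccccc}
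I\oplus I&\xrightarrow{1-\sigma^*}&I\oplus I&\xrightarrow{\ \partial\ }&KO^1(Q,M)&\to&KO^1(P,W)\\
\downarrow&&\downarrow&&\downarrow\\
KO^0(P)&\xrightarrow{\ 0\ }&KO^0(P)&\xrightarrow{\ \partial\ }&KO^1(Q).
\end{array}$$
Let $\eta\in KO^1(Q,M)$ be the coboundary of a torsion element of $KO(M)$. As $\eta$ is torsion, it vanishes in $KO^1(P,W)$. Thus $\eta=\partial(z_1,z_2)$.

As $\eta$ is a coboundary, it also vanishes in $KO^1(Q)$. The lower map $\partial$ is injective, so $z_1+z_2=0$. Then $(z_1,z_2)=(1-\sigma^*)(z_1,0)$, and $\eta=0$. Hence the element extends to $Q$. ∎

**Proposition 6 (Necessary Condition for Odd Degree).** If an admissible map from $\mathbb R^n$ to $\mathbb R^k$ has odd degree, then $n$ is even and $k\le\rho(n/2)+1$.

*Proof.* By (1), it suffices to show that
$$2^{\varphi(l)+1}\mid n,\qquad l=k-2.\tag{6}$$
Since $d\ne0$, $n$ is even. This settles $l=0$, so let $l\ge1$.

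On a small sphere, the map $(\lambda,x)\mapsto\nabla\psi_\lambda(x)/|\nabla\psi_\lambda(x)|$ is odd in $\lambda\in S^{l+1}$. It defines a fiber-preserving map $S(\mathbb R^n)\to S(nL)$ of odd degree over $\mathbb RP^{l+1}$. Such a map preserves the mod 2 Thom class, and hence the Stiefel–Whitney classes. Thus $w_1(nL)=w_2(nL)=0$, which gives $4\mid n$. Proposition 4 and (K1) now give $c(L-1)=0$, that is,
$$2^{\varphi(l+1)}\mid n.\tag{7}$$

Suppose $l$ is even. Apply Proposition 4 to the map (4), and extend $u$ to $\tilde u\in KO(Q)$ by Proposition 5. The element
$$\zeta=c(L-1)\tilde u-3^{n/2}(\Psi^3\tilde u-\tilde u)$$
vanishes on $M$. On $P$, the operation $\Psi^3$ is the identity and $\tilde u$ is a unit. Proposition 5 therefore gives
$$c(L-1)\in2^{\varphi(l)+1}\widetilde{KO}(P).$$
The interval $(l,2l+1]$ contains a power of 2, so $\varphi(2l+1)\ge\varphi(l)+1$. By (K1), $2^{\varphi(l)+1}$ divides $c$, and (6) follows.

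If $l\equiv1,3,7\pmod8$, then $\varphi(l+1)=\varphi(l)+1$, and (6) is (7). If $l\equiv5\pmod 8$, then $\varphi(l)=\varphi(l-1)$. In this case, discard one component of $F$ and apply the even case. ∎

In particular, by [10], a real analytic isolated singularity with $n>k\ge2$ can have a Milnor fiber of even Euler characteristic only if $n$ is even and $k\le\rho(n/2)+1$.

### B. Arbitrary Degree

For polynomial maps, homological restrictions of the following kind go back to [6, §11]; see also [9, §5]. An admissible map need not have a conical structure, so we work with a tube that may fail to be contractible. Isolated critical points of non-analytic maps were studied by King [11].

Choose a closed ball $B_\varepsilon\subset U$ whose boundary is transversal to $F^{-1}(0)\setminus\{0\}$. By Sard's theorem, almost every small radius will do. Choose a closed ball $D_\delta\subset\mathbb R^k$ around $0$ consisting of regular values of $F|_{\partial B_\varepsilon}$. Let $T$ be the component of $B_\varepsilon\cap F^{-1}(D_\delta)$ containing $0$. It is a compact $n$-manifold with corners. Put
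$$Z=T\cap F^{-1}(0),\qquad \Phi=T\cap F^{-1}(-\delta e),\qquad b_j=\dim H^j(T,\Phi),$$
where cohomology has rational coefficients. By Ehresmann's theorem, $T\setminus Z\to D_\delta\setminus\{0\}$ is a bundle with fiber $\Phi$, and $T\cap\partial B_\varepsilon\to D_\delta$ is a bundle with fiber $\partial\Phi$.

**Proposition 7.** The cohomology of $T$ is the Čech cohomology of $Z$. Moreover,
$$b_j=b_{n-j},\qquad d=\sum_j(-1)^jb_j=\chi(T)-\chi(\Phi).\tag{8}$$

*Proof.* The bundle structure gives a deformation retraction of $T$ onto $T\cap F^{-1}(D_r)$ for each $0<r<\delta$. These compact sets intersect in $Z$. The first claim follows from continuity of Čech cohomology.

Let $\partial_\pm T=\partial T\cap\{\pm\psi\ge0\}$. Each of these sets is the union of a trivial $\Phi$-bundle over a hemisphere and a trivial $\partial\Phi$-bundle over a half ball. It therefore deformation retracts onto the fiber over $\pm\delta e$. The two fibers are isotopic in $T$. Poincaré–Lefschetz duality, $H^j(T,\partial_-T)\cong H_{n-j}(T,\partial_+T)$, gives $b_j=b_{n-j}$.

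By triviality of the bundle over the caps $\{\pm\langle y,e\rangle\ge\delta/2\}$, the pair $(T,\Phi)$ has the cohomology of
$$\big(T\cap\{\psi\le\delta/2\},\ T\cap\{\psi\le-\delta/2\}\big).$$
Between these levels, $\psi$ is a submersion on every boundary stratum of $T$. Replace $\psi$ in a small ball around $0$ by a Morse function with values in $(-\delta/2,\delta/2)$. Morse theory, with a gradient-like field tangent to the boundary strata, expresses $\chi(T,\Phi)$ as the signed count of the new critical points. This count is $\deg\nabla\psi=d$. ∎

**Proposition 8 (Necessary Condition for Nonzero Degree).** Let $F$ be admissible of degree $d\ne0$, with $n=2m$ and $k\ge m$. Then one of the following holds:

1. $k=m$ and $(-1)^md>0$;
2. $m=1$, $k=2$ and $d<0$;
3. $m\in\{2,4,8\}$, $k=m+1$ and $d=1$.

*Proof.* We may assume that either $T$ meets $\partial B_\varepsilon$ or $Z=\{0\}$. Indeed, $Z$ is connected by Proposition 7. If $Z\ne\{0\}$, form a new tube $T'$ with radius $\varepsilon'<\max_Z|x|$. If $T'$ missed $\partial B_{\varepsilon'}$, then $Z\cap T'$ would be a nonempty, proper, open and closed subset of $Z$.

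Since $k\ge2$, the set $T\setminus Z$ is connected. Hence the monodromy permutes the components of $\Phi$ transitively, and $\Phi$ is connected if $k\ge3$.

Suppose first that $T$ meets $\partial B_\varepsilon$. Then every component of $\Phi$ has a boundary, so $H^j(\Phi)=0$ for $j\ge n-k$. Also $\dim Z\le n-k$, so $H^j(T)=0$ for $j>n-k$. Thus $b_j=0$ for $j>n-k$, and by (8) also for $j<k$. As $d\ne0$ and $k\ge m$, we get $k=m$ and $d=(-1)^mb_m$. This is case 1.

Suppose next that $Z=\{0\}$. Then $T$ is acyclic, $\Phi$ is a nonempty closed manifold, and
$$d=1-\chi(\Phi),\qquad b_j=\dim\widetilde H^{j-1}(\Phi).$$
If $k=2$, then $\partial T$ fibers over a circle, so $0\ne H^1(\partial T)\cong H_{n-2}(T)$. Hence $n=2$ and $\Phi$ is finite. This is case 2.

If $k\ge3$, then $\Phi$ is connected, and it has positive dimension because $d\ne0$. Its normal bundle in $\mathbb R^n$ is trivial. Hence $\Phi$ is orientable and its top Stiefel–Whitney class vanishes, so $\chi(\Phi)$ is even. Thus $d$ is odd, and Proposition 6 gives $m\le k\le\rho(m)+1$. This forces $m\in\{2,4,8\}$ and $k\in\{m,m+1\}$. If $k=m+1$, then $\Phi$ has odd dimension and $d=1$. This is case 3.

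It remains to exclude $k=m\in\{4,8\}$. Here $\dim\Phi=m$, so $b_{m-1}=b_{m+1}=1$. Thus $H^{m-2}(\Phi)$ has dimension one, and so does $H^2(\Phi)$ by Poincaré duality. For $m=4$, this makes $\chi(\Phi)$ odd, a contradiction. For $m=8$, it gives $b_{13}=b_3=1$, which contradicts $\dim\Phi=8$. ∎

## V. Existence of Transversal Lyapunov Functions

We now show that the conditions of Section IV are sufficient. The examples are assembled from a quadratic map and a cubic map.

The quadratic map is the one behind [4]. By the Hurwitz–Radon theorem, there are $m\times m$ matrices $J_1,\dots,J_{\rho(m)}$ such that $\sum\lambda_iJ_i$ is orthogonal for every unit vector $\lambda$. On $\mathbb R^m\times\mathbb R^m$ put
$$q_0=|x|^2-|y|^2,\qquad q_i=2\langle J_ix,y\rangle.\tag{9}$$
The symmetric matrix of $\sum_{i\ge0}\lambda_iq_i$ has square $|\lambda|^2$ times the identity. Hence $(q_0,\dots,q_{k-1})$ is admissible of degree $(-1)^m$ for $2\le k\le\rho(m)+1$. If also $k\le m$, it has a zero other than the origin: take unit vectors $x,y$ with $y$ orthogonal to $J_1x,\dots,J_{k-1}x$.

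The cubic map supplies even degrees. Examples of nonzero even degree with $n=2k$ were obtained in [9] from linked spheres; here an explicit formula is used.

**Proposition 9.** Let $p,q\ge k\ge2$. For $x\in\mathbb R^p$ and $y\in\mathbb R^q$, let $x'$ and $y'$ consist of their first $k$ coordinates. Then
$$F(x,y)=|y|^2x'+|x|^2y'\tag{10}$$
is admissible of degree $(-1)^p+(-1)^q$.

*Proof.* A simultaneous rotation of $x'$ and $y'$ turns any $\psi_\lambda$ into $|y|^2x_1+|x|^2y_1$. The gradient of this function is
$$\big(|y|^2e_1+2y_1x,\ \ |x|^2e_1+2x_1y\big).\tag{11}$$
At a zero of (11), $x=0$ holds if and only if $y=0$. If both are nonzero, they are multiples of $e_1$ with $y_1=-2x_1$ and $x_1=-2y_1$, which is impossible. Hence $F$ is admissible.

The map (11) is homogeneous and proper, so its degree can be counted at any regular value. At a preimage of $(-e_1,-e_1)$, both $x$ and $y$ are multiples of $e_1$, and
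$$y_1^2+2x_1y_1=x_1^2+2x_1y_1=-1.$$
The solutions are $(x,y)=\pm(e_1,-e_1)$. At these points the derivative of (11) is $\operatorname{diag}(2y_1I_p,\,2x_1I_q)$. The two determinants have signs $(-1)^p$ and $(-1)^q$. ∎

To add degrees we use *Neuwirth–Stallings pairs*. Such a pair consists of a closed submanifold $K\subset S^{n-1}$ with a tubular neighborhood $K\times D^k$, and a smooth fibration $\pi:S^{n-1}\setminus K\to S^{k-1}$ equal to $y/|y|$ on $K\times(D^k\setminus\{0\})$. The closure of a fiber is the *page*. Two facts are needed; both are recalled in [9].

- A polynomial admissible map determines a pair in which $K$ is its zero set on a small sphere and the page is its Milnor fiber $\Phi$ [6, Thm. 11.2].
- Two pairs with the same $(n,k)$ and nonempty $K$ have a connected sum. It is again such a pair, and its page is the boundary connected sum of the two pages [7].

**Proposition 10 (Classification of Indices).** Let $2\le k\le n$ and $d\in\mathbb Z$. There is a system in $\mathbb R^n$ with an isolated equilibrium of index $d$ having $k$ transversal Lyapunov functions if and only if $d=0$, or $n=2m$ and one of the following holds:

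1. $k<m$, and either $d$ is even or $k\le\rho(m)+1$;
2. $k=m$, $(-1)^md>0$, and either $d$ is even or $m\in\{2,4,8\}$;
3. $k=m+1$, and either $m=1$ and $d<0$, or $m\in\{2,4,8\}$ and $d=1$.

In all these cases, the system and the functions can be chosen $C^\infty$.

*Proof.* For $m\ge2$, the inequality $m\le\rho(m)+1$ holds exactly when $m\in\{2,4,8\}$. Necessity therefore follows from Propositions 1, 6 and 8.

For sufficiency, by Proposition 1, we need a $C^\infty$ admissible map of degree $d$ with $DF(0)=0$. For $d=0$, take $F(x)=|x|^2(x_1,\dots,x_k)$. It is admissible because $x\mapsto|x|^2x$ is a local diffeomorphism away from $0$. Its degree is zero because $\partial F_1/\partial x_1>0$ there. In case 3, take $z\mapsto z^{1-d}$ on $\mathbb C$ if $m=1$, and the map (9) otherwise.

In cases 1 and 2, the following homogeneous maps are available, and each has a zero other than the origin:

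- the map (10) with $p=q=m$, of degree $2(-1)^m$;
- if $k<m$, the map (10) with $(p,q)=(m-1,m+1)$, of degree $-2(-1)^m$;
- if $k\le\rho(m)+1$, the map (9), of degree $(-1)^m$.

Every permitted $d$ is a finite sum of these degrees. The tube of a homogeneous map is star-shaped, so by (8) its degree is $1-\chi(\text{page})$. This quantity is additive under boundary connected sum. Hence there is a pair $(K,\pi)$ with $1-\chi(\text{page})=d$.

Choose a smooth $\kappa>0$ on $S^{n-1}\setminus K$ equal to $|y|$ near $K$. Then $\kappa\pi$ extends smoothly by zero over $K$. Define
$$F(x)=\exp(1-1/|x|)\,(\kappa\pi)(x/|x|),\qquad F(0)=0.$$
This map is smooth and flat at $0$. It is a submersion on the rays through $K$, since $\kappa\pi=y$ near $K$. At the other nonzero points, the radial derivative gives the direction of $F$, and $\pi$ gives the remaining directions. So $F$ is admissible.

For $\varepsilon=1$ and small $\delta$, the tube is star-shaped. Radial projection identifies $\Phi$ with $\pi^{-1}(-e)\cap\{\kappa\ge\delta\}$, which is a page with a collar removed. By (8), the degree of $F$ is $d$. ∎

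### A. Hyperbolic Equilibria

Proposition 10 ranges over all systems with a given index. For a hyperbolic equilibrium, the number can be determined for each system.

**Proposition 11 (Hyperbolic Equilibrium).** Let $f$ be $C^1$, and let $0$ be a hyperbolic equilibrium with stable dimension $n_s$ and unstable dimension $n_u$. The largest number of transversal Lyapunov functions is
$$\begin{cases}\rho(n/2)+1&\text{if }n_s=n_u,\\ 1&\text{if }n_s\ne n_u.\end{cases}$$
It is attained by nondegenerate quadratic forms. If $f$ is linear, these forms are transversal Lyapunov functions on all of $\mathbb R^n$.

*Proof.* Solve the Lyapunov equation on the stable and unstable subspaces of $Df(0)$. This gives a quadratic form of signature $(n_s,n_u)$ whose derivative along the linearized system is negative definite. Every form with the latter property is a Lyapunov function near $0$, and globally if $f$ is linear.

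If $n_s=n_u=m$, choose linear coordinates in which the form is $q_0$. For small $\epsilon>0$, the forms
$$q_0,\quad q_0+\epsilon q_1,\quad\dots,\quad q_0+\epsilon q_{\rho(m)}$$
have the same property. They are nondegenerate and transversal because they are a basis of the span of (9). This proves the lower bounds.

The index is $\pm1$. By Propositions 1 and 6, it remains to show that $k\ge2$ implies $n_s=n_u$. Suppose not. Reversing time and the signs of the functions if necessary, assume $n_s<n_u$. Take $F$ from Proposition 1, fix $\lambda\in S^l$, and put $g=g^\pi_\lambda$. By (2), $\psi\circ g=-\psi$.

By the Hartman–Grobman theorem and the classification of hyperbolic linear flows [16, Ch. 2], there are topological coordinates $(x,y)\in\mathbb R^{n_s}\times\mathbb R^{n_u}$ near $0$ in which the flow is $(\mathrm e^{-t}x,\mathrm e^ty)$. In these coordinates, $\psi(x,0)>0$ for $x\ne0$ and $\psi(0,y)<0$ for $y\ne0$.

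Fix a small $r>0$. Choose a box $V=\{|x|\le\eta',\,|y|\le\eta\}$ disjoint from $\{g(0,y):|y|=r\}$, with $\eta'$ so small that $\psi<0$ on the face $|y|=\eta$. Every point of $V^-=V\cap\{\psi<0\}$ has $y\ne0$. The forward flow therefore deformation retracts $V^-$ onto that face, so $V^-\simeq S^{n_u-1}$.

Choose $r'>0$ such that $g(x,0)\in V$ for $|x|\le r'$. On $D=\{|x|\le r',\,|y|\le r\}$ consider
$$(x,y)\mapsto g(x,0)-g(0,y).$$
The injective maps $g^t_\lambda$ deform this map to $(x,-y)$ without zeros on $\partial D$. Hence it has degree $\pm1$.

For $|x|=r'$, the point $g(x,0)$ lies in $V^-$. Since $n_s<n_u$, this boundary map extends to a map $\gamma:\{|x|\le r'\}\to V^-$. If $n_s=0$, take any point of $V^-$. The straight-line homotopy from $g(x,0)$ to $\gamma(x)$ stays in $V$ and is constant for $|x|=r'$. It thus creates no zeros on $\partial D$.

Consequently $\gamma(x)=g(0,y)$ for some $(x,y)\in D$. But $\psi(\gamma(x))<0$, whereas $\psi(g(0,y))=-\psi(0,y)\ge0$. This is a contradiction. ∎

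## VI. Conclusion

For every $n\ge k\ge2$, the indices of isolated equilibria in $\mathbb R^n$ with $k$ transversal Lyapunov functions have been determined. A nonzero even index is compatible with $n/2-1$ or more functions in even dimensions $n\ge6$, whereas an odd index allows at most $\rho(n/2)+1\le2\log_2n+1$. The examples are smooth, and it is not claimed that all of them can be made polynomial.

At a hyperbolic equilibrium with $n\ge2$, a full set of $n$ transversal Lyapunov functions exists only for a saddle in the plane. At every other hyperbolic equilibrium, any $n$ Lyapunov functions have dependent differentials at points arbitrarily close to, and distinct from, the equilibrium. This does not rule out the partitions of [1], since almost every choice of levels for smooth functions is transversal by Sard's theorem. It shows that the levels must be selected, and that the functions cannot serve as local coordinates throughout a punctured neighborhood.
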